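\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\An}{An}
\newcommand{\G}{\mathcal{G}}

\title{Local Causal Discovery without Faithfulness:\\ Limits and a Complete Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact search recovers the Markov equivalence class of a causal DAG under the sparsest Markov representation (SMR) assumption, which is weaker than faithfulness. To make it scale, Ng et al.\ (2021) proposed running it on a small cluster around each variable. We determine how much of the guarantee survives, at the population level and without hidden variables. Under faithfulness, independent searches on two-hop clusters are correct. Under SMR, no method of this kind is correct: on Gaussian models with $d$ variables and a known moral graph of degree four, any method that reads $o(d)$ variables per target makes $(1/4-o(1))d$ expected errors in the worst case. Our main result characterizes what SMR does imply about a cluster that contains the moral neighbors of its interior. For Gaussian and positive discrete distributions, a local structure is possible if and only if it occurs in the unique optimal equivalence class under one of finitely many boundary conditions. This gives an adaptive local search that is correct under SMR and the shielded-collider condition of Ng et al. For Gaussian models that also satisfy their unshielded-collider condition, a version of it stops, at every variable, at the smallest radius possible for any correct method that sees only growing neighborhoods and knows no degree bound.
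\end{abstract}

\section{Introduction}

Most guarantees for learning causal graphs from observational data assume faithfulness, that is, that the distribution has no conditional independence (CI) relations beyond those entailed by the graph \cite{sgs}. Near violations of this assumption are common \cite{uhler}. Exact search needs less. It is correct whenever the true equivalence class is the unique sparsest one that fits the distribution, a condition called SMR or frugality \cite{ru,forster}. Its drawback is its cost, since it optimizes over all variables at once.

Under faithfulness, the usual way to reduce the cost is to work locally. Constraint-based methods do so by learning neighborhoods or by decomposing the graph \cite{aliferis,xie}. Niinim\"aki and Parviainen \cite{np} introduced a score-based counterpart and conjectured that it has the same guarantees; see also Gao and Ji \cite{gaoji}. Without faithfulness, conservative methods report only what their tests support \cite{rsz,zs}, and Teh et al.\ \cite{teh} give consistency conditions, different from SMR, for methods built on local orientation rules.

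Lu et al.\ \cite{lu} and Ng et al.\ \cite{ng} aimed for both benefits: the weak assumption of exact search at the cost of a local method. The Local A* algorithm of Ng et al.\ estimates a super-structure from the inverse covariance matrix. It then runs exact search on the variables within two hops of each target and keeps the edges and v-structures at the target. Its correctness was supported by an informal argument and by experiments. The difficulty for a proof is that the variables outside a cluster act as hidden confounders, and that sparsity is a property of the whole graph.

This raises a question that does not depend on any one algorithm: \emph{what does SMR imply about the structure near a variable, given only the distribution near that variable?} We answer it exactly.

\medskip\noindent{\bf Contributions.} All results are at the population level and assume no hidden variables in the full system.
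\begin{itemize}
\item We prove that Local A*, with independent and unrestricted searches on its clusters, is correct under faithfulness (Theorem~\ref{thm:faithful}).
\item We prove that it is not correct under SMR, even when the super-structure is the moral graph. On a family of Gaussian models of degree four, every method that reads $o(d)$ variables per target has error probability about one half at half of the variables (Theorem~\ref{thm:lower}).
\item We characterize the local structures that are compatible with SMR and with the marginal of a cluster, for Gaussian and positive discrete distributions (Theorem~\ref{thm:main}). This is our main result. It yields a local search that is correct under the assumptions of \cite{ng}. For Gaussian models whose super-structure is the moral graph, the radius of the search is optimal on every instance, among correct methods that see only growing neighborhoods (Corollary~\ref{cor:alg}).
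\item We show that the radius needed is governed by descendants. In a faithful Gaussian polytree, a v-structure can be certified if and only if all descendants of its collider lie in the interior of the cluster (Theorem~\ref{thm:radius}).
\end{itemize}

\noindent{\bf Paper organization.} Section~\ref{sec:background} fixes notation and assumptions. Section~\ref{sec:fixed} treats clusters of limited size, and Section~\ref{sec:certified} gives the characterization and the algorithm. Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

\subsection{Causal Bayesian Networks and Common Assumptions}

Let $\G$ be a directed acyclic graph (DAG) on a set $V$ of $d$ variables, with $|\G|$ edges. We write $\pa(v)$ for the parents of $v$ and $\fa(v)=\pa(v)\cup\{v\}$ for its family. Every variable is its own ancestor and descendant, and $\An(S)$ is the set of ancestors of $S$. The \emph{moral graph} joins two variables if some family contains both.

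Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures \cite{vp}. The \emph{pattern} of $x$ consists of its neighbors and the v-structures $x\to v\leftarrow w$. Markov equivalent DAGs have the same patterns, and the patterns of all variables determine the equivalence class.

A DAG is an \emph{I-map} of a distribution $P$ if $P$ is Markov with respect to it. We consider two types of distribution: centered nondegenerate Gaussians, and positive discrete distributions with finitely many, and at least two, states per variable. A \emph{model} is a pair $(\G,P)$ in which $\G$ is an I-map of $P$ and each mechanism $p(v\mid\pa(v))$ depends on every parent.

\begin{assumption}[Faithfulness on $C$]
Every CI relation among the variables of $C\subseteq V$ follows from d-separation in $\G$. For $C=V$ this is faithfulness.
\end{assumption}

\begin{assumption}[SMR \cite{ru}]
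Every I-map of $P$ with at most $|\G|$ edges is Markov equivalent to $\G$.
\end{assumption}

\begin{assumption}[SSCF and SUCF \cite{ng}]
Single shielded-collider-faithfulness (SSCF) requires that any two adjacent variables with a common child be dependent given all other variables. Single unshielded-collider-faithfulness (SUCF) requires the same of non-adjacent variables with a common child.
\end{assumption}

Faithfulness implies SMR, SSCF and SUCF. For an ordering $\sigma$ of the variables of a distribution, let $D_\sigma$ be the DAG in which $u\to v$ if $u$ precedes $v$ and the two are dependent given the other predecessors of $v$. A DAG with topological order $\sigma$ is an I-map if and only if it contains $D_\sigma$. Hence every sparsest I-map has the form $D_\sigma$ \cite{ru}. For Gaussian data and a fixed number of variables, exact search with the Bayesian information criterion (BIC) returns a sparsest I-map with probability tending to one \cite{haughton,chickering}.

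\subsection{Super-Structures and Windows}

The \emph{super-structure} joins two variables if they are dependent given all others. It is a subgraph of the moral graph. For a Gaussian it is the support of the inverse covariance matrix $\Theta$, and every I-map gives a decomposition
\begin{equation}\label{eq:theta}
\Theta=\sum_{v}a_va_v^{\mathsf T}.
\end{equation}
Here $a_v^{\mathsf T}X$ is the standardized residual of $v$ on its parents, so $a_v$ is supported in $\fa(v)$ and $a_v(v)>0$. For Gaussian models, Ng et al.\ \cite[Theorems 1 and 2]{ng} show that the super-structure contains the skeleton if and only if SSCF holds, and equals the moral graph if and only if SSCF and SUCF hold. SSCF also gives the containment in discrete models (Lemma~\ref{lem:sscf}).

\begin{definition}
A \emph{window} is a pair of variable sets $I\subseteq C$. We call $C$ the cluster, $I$ the interior and $\partial=C\setminus I$ the boundary. The window is \emph{sealed} in $\G$ if all moral neighbors of $I$ lie in $C$.
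\end{definition}

We write $Q$ for the marginal on $C$, $q$ for its density and, in the Gaussian case, $\Theta^Q$ for its inverse covariance matrix. In a sealed window, the Schur complement formula gives
\begin{equation}\label{eq:rows}
\Theta^Q_{uw}=\Theta_{uw}\qquad (u\in I,\ w\in C).
\end{equation}
Let $B_r(x)$ be the ball of radius $r$ around $x$ in the super-structure. Under SSCF the window $(B_{r-2}(x),B_r(x))$ is sealed. Under SSCF and SUCF so is $(B_{r-1}(x),B_r(x))$.

\section{Exact Search on Clusters of Limited Size}\label{sec:fixed}

\subsection{Correctness under Faithfulness}

The marginal on a cluster is usually not faithful to any DAG, so the standard consistency argument does not apply. Its sparsest I-maps are nevertheless correct in the interior.

\begin{theorem}\label{thm:faithful}
Let $(\G,P)$ be a model that is faithful on $C$, and let $(I,C)$ be sealed. Let $H$ be any sparsest I-map of $Q$. Then each variable in $I$ has the same neighbors in $H$ as in $\G$. For $a,v\in I$, the triple $a\to v\leftarrow b$ is a v-structure of $H$ if and only if it is one of $\G$.
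\end{theorem}

Take $I=B_1(x)$ and $C=B_2(x)$. In a faithful Gaussian model, unrestricted BIC search on the two-hop cluster then asymptotically finds exactly the true edges and v-structures involving $x$. This proves consistency of the parallel form of Local A* under faithfulness. We do not analyze its iterative form, which fixes edges found in earlier clusters.

The proof moves ancestors forward in an ordering and shows that this creates no new adjacency. The move resembles the tuck operation of Lam et al.\ \cite{lam}. Bernstein et al.\ \cite{bernstein} study sparsest ancestral graphs under hidden variables, whereas the theorem concerns ordinary DAG search.

\subsection{Impossibility under SMR}

A \emph{method with budget $\ell$} treats each target separately. It chooses at most $\ell$ variables, possibly adaptively and at random, and is told their exact joint distribution. It then reports the neighbors of the target. It may know the super-structure and the list of candidate models in advance.

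\begin{theorem}\label{thm:lower}
For every $m\ge1$ there are $m+1$ Gaussian models on the same $d=4m+3$ variables, and a set of $2m+1$ targets, with the following properties.
\begin{enumerate}
\item[(a)] Each model satisfies SMR, SSCF and SUCF. It has unit variances, in-degree at most two and edge weights in $\{1/2,\,2/3,\,-1/3\}$. All the models have the same super-structure, of maximum degree four.
\item[(b)] For every method with budget $\ell$, there is one of these models on which the expected fraction of targets with wrongly reported neighbors is at least $\frac12(1-\ell/m)$.
\end{enumerate}
\end{theorem}

The super-structure is a chain of triangles. In each triangle, one edge can be omitted if the chain is oriented in the direction that this triangle favors. The sparsest DAG follows the majority, so changing a single triangle can change the answer in all of them. The parallel form of Local A* has a constant budget here and is therefore inconsistent under SMR. No radius of order $o(d)$ repairs it.

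\section{Certified Local Search}\label{sec:certified}

\subsection{Boundary Conditions}

By Theorem~\ref{thm:lower}, a local method that is correct under SMR must sometimes decline to answer. To decide when, we need to know all the ways in which the unseen variables can influence the sparsest structure in a cluster. It turns out that they can only fix the parent sets of some boundary variables.

\begin{definition}\label{def:bc}
A \emph{boundary condition} is a total order $\prec$ on $\partial$ together with a subset $J\subseteq\partial$. Put $S_j=\{b\in\partial:b\prec j\}$. A DAG on $C$ \emph{obeys} the condition if $\pa(j)=S_j$ for all $j\in J$.

Suppose that $Q$ has an obeying I-map and that all sparsest obeying I-maps are Markov equivalent. Each of them is then called a \emph{solution}. A solution for a Gaussian $Q$ is \emph{visible} if $\Theta^Q_{uw}\ne0$ whenever $u\in I$ and $w$ is a moral neighbor of $u$ in the solution.
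\end{definition}

Local A* searches under the free boundary condition $J=\emptyset$ only.

\begin{theorem}\label{thm:main}
Fix $x\in I\subseteq C$ and a Gaussian or positive discrete distribution $Q$ on $C$. An \emph{extension} is a model of the same type whose variables include $C$, whose marginal on $C$ is $Q$, and in which $(I,C)$ is sealed.
\begin{enumerate}
\item[(a)] A pattern of $x$ occurs in an extension satisfying SMR if and only if it occurs in a solution for some boundary condition.
\item[(b)] For Gaussian $Q$, a pattern of $x$ occurs in an extension satisfying SMR, SSCF and SUCF if and only if it occurs in a visible solution for some boundary condition.
\end{enumerate}
\end{theorem}

The left-hand sides range over models of every size. The right-hand sides are finite computations that use only the CI relations of $Q$.

The ``only if'' part is an exchange argument. A competitor that obeys the right boundary condition can be substituted into the true DAG without creating a cycle. Similar bookkeeping at separators is used in dynamic programming for structure learning \cite{os}. Quantifying over boundary conditions is familiar from statistical mechanics \cite{georgii}.

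The ``if'' part constructs an extension in which a given solution is globally sparsest. Each variable in $J$ receives a large group of interchangeable private causes. We show that every sparsest I-map must then keep the mechanism of that variable, whatever cancellations occur elsewhere.

\subsection{The Algorithm and Its Optimality}

\begin{algorithm}[t]
\caption{Certified local search at a target $x$}\label{alg}
\begin{algorithmic}[1]
\For{$r=1,2,\dots$}
\State Set $I=B_{r-1}(x)$ and $C=B_r(x)$, and let $Q$ be the marginal on $C$.
\State Run exact search on $Q$ under each boundary condition, and keep the visible solutions.
\State If all kept solutions have the same pattern at $x$, return that pattern.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} grows the cluster until the pattern is determined. Its \emph{cautious version} starts at $r=2$, uses $I=B_{r-2}(x)$ and keeps all solutions. There are at most $2^{|\partial|}|\partial|!$ boundary conditions, and each can be handled by enumerating the orderings of $C$. One round therefore takes time $2^{O(|C|\log|C|)}$, given the CI relations. For fixed $d$, consistent CI tests give a consistent procedure.

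For comparison, a \emph{ball method} is any deterministic rule that sees the marginals on $B_1(x),B_2(x),\dots$ in turn, and at some radius stops and reports a pattern. Call it \emph{correct} if it reports the true pattern in every Gaussian model satisfying SMR, SSCF and SUCF.

\begin{corollary}\label{cor:alg}
\leavevmode
\begin{enumerate}
\item[(a)] In every Gaussian or positive discrete model satisfying SMR and SSCF, the cautious version returns the true pattern of $x$.
\item[(b)] Algorithm~\ref{alg} is a correct ball method. In every Gaussian model satisfying SMR, SSCF and SUCF, and at every variable, no correct ball method stops at a smaller radius.
\end{enumerate}
\end{corollary}

Part (a) uses the same assumptions as the global search with super-structure in \cite{ng}. It also covers the discrete case left open there, with sparsity measured by the number of edges.

\subsection{How Far the Search Must Look}

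\begin{theorem}\label{thm:radius}
Let $(\G,P)$ be a model and $(I,C)$ a sealed window with $x\in I$.
\begin{enumerate}
\item[(a)] If the model is faithful on $C$ and all descendants of $x$ lie in $I$, then every solution has the true pattern at $x$.
\item[(b)] Let the model be a faithful Gaussian polytree, with $I=B_{r-1}(x)$ and $C=B_r(x)$. A v-structure $x\to c\leftarrow y$ of $\G$ occurs in every visible solution if and only if all descendants of $c$ lie in $I$.
\end{enumerate}
\end{theorem}

Part (b) shows that the obstruction of Theorem~\ref{thm:lower} is not confined to unfaithful truths. A faithful v-structure whose effects reach the boundary of the cluster has the same local marginal as an SMR model in which that v-structure is absent.

On the other hand, descendants are close by in sparse random graphs such as those simulated in \cite{ng}.

\begin{corollary}\label{cor:er}
Let $\G$ be an Erd\H{o}s--R\'enyi DAG with expected degree $k$, and give it Gaussian mechanisms whose parameters have a joint density. The expected fraction of variables at which Algorithm~\ref{alg} has not stopped by radius $r$ is at most $k^r/(r+1)!$.
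\end{corollary}

\section{Conclusion}\label{sec:conclusion}

Exact search on two-hop clusters is correct under faithfulness, but no method with sublinear budget inherits the guarantee of global search under SMR. What SMR implies about a sealed window is described exactly by search under boundary conditions. This description gives a local procedure that stops only when its answer is forced.

The results have several limits. We prove no finite-sample rates and report no experiments, and the cost of a round grows faster than exponentially with the cluster size. Theorem~\ref{thm:lower} does not cover methods that pass information between targets. The extensions built for Theorem~\ref{thm:main} have large in-degrees at the boundary. A method that knows a degree bound, or the whole super-structure, may therefore stop earlier than Algorithm~\ref{alg}. Characterizing what such a method can certify remains open.

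\begin{thebibliography}{99}\small
\bibitem{aliferis} C.~F. Aliferis, A.~Statnikov, I.~Tsamardinos, S.~Mani, and X.~D. Koutsoukos. Local causal and Markov blanket induction for causal discovery and feature selection for classification, Part I. \emph{JMLR}, 11, 2010.
\bibitem{bernstein} D.~I. Bernstein, B.~Saeed, C.~Squires, and C.~Uhler. Ordering-based causal structure learning in the presence of latent variables. In \emph{AISTATS}, 2020.
\bibitem{chickering} D.~M. Chickering. Optimal structure identification with greedy search. \emph{JMLR}, 3, 2002.
\bibitem{forster} M.~Forster, G.~Raskutti, R.~Stern, and N.~Weinberger. The frugal inference of causal relations. \emph{British Journal for the Philosophy of Science}, 69, 2018.
\bibitem{gaoji} T.~Gao and Q.~Ji. Efficient score-based Markov blanket discovery. \emph{International Journal of Approximate Reasoning}, 80, 2017.
\bibitem{georgii} H.-O. Georgii. \emph{Gibbs Measures and Phase Transitions}. De Gruyter, 1988.
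\bibitem{haughton} D.~M.~A. Haughton. On the choice of a model to fit data from an exponential family. \emph{Annals of Statistics}, 16, 1988.
\bibitem{lam} W.-Y. Lam, B.~Andrews, and J.~Ramsey. Greedy relaxations of the sparsest permutation algorithm. In \emph{UAI}, 2022.
\bibitem{ldll} S.~L. Lauritzen, A.~P. Dawid, B.~N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. \emph{Networks}, 20, 1990.
\bibitem{lu} N.~Y. Lu, K.~Zhang, and C.~Yuan. Improving causal discovery by optimal Bayesian network learning. In \emph{AAAI}, 2021.
\bibitem{ng} I.~Ng, Y.~Zheng, J.~Zhang, and K.~Zhang. Reliable causal discovery with improved exact search and weaker assumptions. In \emph{NeurIPS}, 2021. arXiv:2201.05666.
\bibitem{np} T.~Niinim\"aki and P.~Parviainen. Local structure discovery in Bayesian networks. In \emph{UAI}, 2012.
\bibitem{os} S.~Ordyniak and S.~Szeider. Parameterized complexity results for exact Bayesian network structure learning. \emph{JAIR}, 46, 2013.
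\bibitem{rsz} J.~Ramsey, P.~Spirtes, and J.~Zhang. Adjacency-faithfulness and conservative causal inference. In \emph{UAI}, 2006.
\bibitem{ru} G.~Raskutti and C.~Uhler. Learning directed acyclic graph models based on sparsest permutations. \emph{Stat}, 7, 2018.
\bibitem{sgs} P.~Spirtes, C.~Glymour, and R.~Scheines. \emph{Causation, Prediction, and Search}. MIT Press, 2nd edition, 2000.
\bibitem{teh} K.~Z. Teh, K.~Sadeghi, and T.~Soo. Localised natural causal learning algorithms for weak consistency conditions. arXiv:2402.14775, 2024.
\bibitem{uhler} C.~Uhler, G.~Raskutti, P.~B\"uhlmann, and B.~Yu. Geometry of the faithfulness assumption in causal inference. \emph{Annals of Statistics}, 41, 2013.
\bibitem{vp} T.~Verma and J.~Pearl. Equivalence and synthesis of causal models. In \emph{UAI}, 1990.
\bibitem{xie} X.~Xie and Z.~Geng. A recursive method for structural learning of directed acyclic graphs. \emph{JMLR}, 9, 2008.
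\bibitem{zs} J.~Zhang and P.~Spirtes. Detection of unfaithfulness and robust causal inference. \emph{Minds and Machines}, 18, 2008.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Preliminary Lemmas}

\begin{lemma}\label{lem:sscf}
In a model satisfying SSCF, the super-structure contains the skeleton.
\end{lemma}
\begin{proof}
Let $u\to v$. If $u$ and $v$ have a common child, SSCF applies. Otherwise $p(v\mid\pa(v))$ is the only factor of the density that involves both. If they were independent given the rest, this factor would be the product of a function not involving $u$ and a function not involving $v$. Normalizing over $v$ would show that it does not depend on $u$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:peel}
Fix an ordering of the variables. For each $v$ in a set $L$, let $k_v$ be a positive conditional density of $v$ given its predecessors. If $\prod_{v\in L}k_v$ does not depend on a variable $u\notin L$, then no $k_v$ depends on $u$.
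\end{lemma}
\begin{proof}
The last variable $v$ of $L$ occurs only in $k_v$. So $k_v$ is the product normalized over $v$, and it does not depend on $u$. Divide by $k_v$ and repeat.
\end{proof}

\begin{lemma}\label{lem:orient}
Let two I-maps of a Gaussian have nonzero edge weights and the same skeleton. If non-adjacent variables have at most one common neighbor, the two I-maps are Markov equivalent.
\end{lemma}
\begin{proof}
Let $u,w$ be non-adjacent with common neighbor $v$. By \eqref{eq:theta}, $\Theta_{uw}=a_v(u)a_v(w)$ in either I-map. This is nonzero exactly when $u\to v\leftarrow w$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:faithful}}

We use the moralization criterion \cite{ldll}: $u$ and $v$ are d-connected given $S$ if and only if some path joins them, avoiding $S$, in the moral graph of $\G$ restricted to $\An(\{u,v\}\cup S)$.

Write $H=D_\sigma$. Let $T_t$ be the set of the first $t$ variables of $\sigma$, and let $A_t=\An(T_t)$ in $\G$, with $A_0=\emptyset$. Define an ordering $\tau$ of $C$ by listing the sets $C\cap(A_t\setminus A_{t-1})$ for $t=1,2,\dots$, each in a topological order of $\G$. Every initial segment $T$ of $\tau$ satisfies $\An(T)\cap C=T$.

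Let $u\to v$ be an edge of $D_\tau$, and let $T$ be the initial segment of $\tau$ ending at $v$. Then $u$ and $v$ are d-connected given $T\setminus\{u,v\}$. Hence
\begin{equation}\label{eq:path}
\text{a path in the moral graph of $\An(T)$ joins $u$ to $v$ and has no inner vertex in $C$.}
\end{equation}
Let $t$ be the larger of the positions of $u$ and $v$ in $\sigma$. Since $v\in A_t$, we have $\An(T)\subseteq A_t$. So the path also lies in the moral graph of $\An(T_t)$, and it avoids $T_t\setminus\{u,v\}$. By faithfulness on $C$, the variables $u$ and $v$ are adjacent in $D_\sigma$. Thus the skeleton of $D_\tau$ is contained in that of $H$. As $H$ is sparsest, the skeletons are equal.

Now suppose that $u$ or $v$ lies in $I$. Its neighbor on the path \eqref{eq:path} lies in $C$, so the path is a single edge. Then $u$ and $v$ are adjacent in $\G$, or they have a common child in $\An(T)$. Such a child would lie in $C$ because the window is sealed, hence in $T$. But it would follow $v$ in $\tau$, which is impossible. So $u$ and $v$ are adjacent in $\G$. Conversely, by faithfulness on $C$, variables of $C$ that are adjacent in $\G$ are adjacent in every I-map of $Q$. This proves the first claim.

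For $a,v\in I$, it follows that $a-v-b$ is an unshielded triple of $H$ if and only if it is one of $\G$. In that case, the $H$-parents of the later of $a$ and $b$ form a set $S$ that makes them independent. This set omits $v$ exactly when $v$ is a collider on the triple in $H$. By faithfulness on $C$, $S$ d-separates $a$ and $b$ in $\G$. So it omits $v$ exactly when $v$ is a collider on the triple in $\G$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The distributions.}
Let $N=2m+1$. Let $Z_0,\dots,Z_N$ be a Gaussian Markov chain with unit variances and correlation $1/2$ between neighbors. Fix signs $s\in\{+,-\}^N$. Block $i$ consists of $Z_{i-1}$, $Z_i$ and a new variable $Y_i$. If $s_i=+$, its \emph{tail} is $Z_{i-1}$ and its \emph{head} is $Z_i$. If $s_i=-$, the roles are exchanged. With independent noises of variance $2/3$, set
\[
Y_i=\tfrac23\,\text{head}-\tfrac13\,\text{tail}+\text{noise}.
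\]
Then $Y_i$ has unit variance and is independent of the tail. Moreover, the head equals $\frac12\,\text{tail}+\frac12Y_i$ plus an independent noise of variance $1/2$. In the order (tail, $Y_i$, head), the inverse covariance matrix of the block is
\[
\begin{pmatrix}3/2&1/2&-1\\ 1/2&3/2&-1\\ -1&-1&2\end{pmatrix}.
\]
Given the block, the variables on its two sides are independent, and each side depends on the block only through the $Z$ at that end. Conditioning on variables outside the block therefore adds some $\alpha\ge0$ to the first diagonal entry and some $\beta\ge0$ to the last. We have $\beta>0$ if the conditioning set contains a $Z$ beyond the head.

When the third variable of the block is conditioned on, the other two are dependent. When it is marginalized, the off-diagonal entries for the pairs (tail, head), ($Y_i$, head) and (tail, $Y_i$) are, respectively,
\[
-\frac23,\qquad -1+\frac{1}{3+2\alpha},\qquad \frac12-\frac1{2+\beta}.
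\]
It follows that the super-structure is the chain of triangles formed by the blocks. It also follows that the first two pairs are adjacent in every $D_\sigma$. The third pair can be non-adjacent only if the tail precedes the head and every $Z$ beyond the head. In that case we say that the block \emph{saves} an edge.

\paragraph{The sparsest I-maps.}
Suppose that blocks $i<i'$ both save an edge, with $s_i=+$ and $s_{i'}=-$. Then $Z_{i-1}$ precedes $Z_{i'}$ and $Z_{i'}$ precedes $Z_{i-1}$, which is impossible. So for some $t\in\{0,\dots,N\}$, the saving blocks are among those counted by
\[
F(t)=\#\{i\le t:s_i=-\}+\#\{i>t:s_i=+\}.
\]
Every I-map therefore has at least $3N-\max_tF(t)$ edges.

Define $\G^{\to}$ as follows. A $+$ block has the edges $Z_{i-1}\to Z_i\leftarrow Y_i$. A $-$ block has the edges $Z_{i-1}\to Z_i$ and $Z_{i-1}\to Y_i\leftarrow Z_i$. Factorizing the density block by block from left to right shows that $\G^{\to}$ is an I-map with the stated weights. It has $3N-F(0)$ edges. Its moral graph is the super-structure, so SSCF and SUCF hold.

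If $0$ is the only maximizer of $F$, then every sparsest I-map has the skeleton of $\G^{\to}$, and SMR follows from Lemma~\ref{lem:orient}. Symmetrically, if $N$ is the only maximizer, these assumptions hold for the mirror-image construction $\G^{\leftarrow}$, in which the $-$ blocks save an edge.

\paragraph{The models.}
Model $0$ has $m+1$ plus signs followed by $m$ minus signs. Here $F(t)<F(0)$ for all $t>0$, and we use $\G^{\to}$. For $k=2,\dots,m+1$, model $k$ is obtained by changing $s_k$ to $-$. Here $F(N)=F(0)+1$ and $F(t)\le F(0)$ for $t<N$, and we use $\G^{\leftarrow}$. This proves (a).

The targets are $Y_1,\dots,Y_N$. Each has different neighbors in models $0$ and $k$. For $i\ne k$, the variable $Y_i$ has one neighbor in one model and two in the other. The only neighbor of $Y_k$ changes from $Z_k$ to $Z_{k-1}$. On the other hand, the variables other than $Y_k$ have the same joint distribution in both models.

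Fix a target and the internal randomness of the method. In model $0$, at least $m-\ell$ of the variables $Y_2,\dots,Y_{m+1}$ are not read. For each such $Y_k$, the run in model $k$ is identical, so the output is wrong in model $0$ or in model $k$. Choose model $0$ with probability $1/2$ and each other model with probability $1/(2m)$. The error probability at each target is then at least $\frac12(1-\ell/m)$. Averaging over the targets proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The construction of extensions rests on one lemma. A set $W$ of $M\ge2$ independent variables is a \emph{group} if $P$ is invariant under permutations of $W$, if $W$ is not independent of the remaining variables, and if the following hold for all $T\subseteq W$ and all sets $S$ disjoint from $W$.
\begin{enumerate}
\item[(G1)] If $z\notin W$, and $S$ is independent of $W$ but $S\cup\{z\}$ is not, then the conditional distribution of $z$ given $S\cup T$ depends on each member of $T$.
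\item[(G2)] If $S$ is not independent of $W$ and $w\in W\setminus T$, then the conditional distribution of $w$ given $S\cup T$ depends on each member of $T$ and on some variable of $S$.
\end{enumerate}

\begin{lemma}\label{lem:group}
Suppose that $P$ has $n$ disjoint groups of size $M$, and an I-map with fewer than $Mn+M-n-1$ edges. In every sparsest I-map, the members of each group are sources, they have a common child, and they have no other child.
\end{lemma}
\begin{proof}
Let $D_\sigma$ be a sparsest I-map and $W$ a group. Let $z$ be the first non-member in $\sigma$ such that the non-members up to and including $z$ are not jointly independent of $W$. Suppose that $t$ members precede $z$. These members are sources, and by (G1) they are parents of $z$. For $i>t$, by (G2), the $i$th member has all $i-1$ earlier members as parents, and also some non-member. Select one edge of the last kind for each $i>t$. In total we have listed
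\[
t+\sum_{i=t+1}^{M}i
\]
edges for $W$. This number is $M$ if $t=M$, and at least $2M-1$ otherwise.

An edge can be listed for two groups only if it enters the variable $z$ of one group and is the selected edge into that variable for the other. This happens at most $n$ times. So if some group had $t<M$, there would be at least $Mn+M-1-n$ edges, a contradiction. Hence all members of all groups are sources and are parents of the corresponding $z$.

Suppose that a member of $W$ had another child $z'$. This child cannot precede $z$, since the non-members before $z$ are jointly independent of $W$. So all of $W$ precedes $z'$, and by symmetry all of $W$ are parents of $z'$. That gives at least $Mn+M$ edges, again a contradiction.
\end{proof}

\subsubsection*{Only if part}

Let $(\G,P)$ be an extension satisfying SMR. Let $K$ be the set of variables whose family in $\G$ meets $I$. These families lie in $C$, because the window is sealed. Put $J=C\setminus K\subseteq\partial$. Fix a topological order of $\G$ and let $\prec$ be its restriction to $\partial$. Let $D$ be the DAG on $C$ with the parents from $\G$ at each $v\in K$, and with parents $S_j$ at each $j\in J$. The fixed order is topological for $D$, and $D$ contains all edges of $\G$ within $C$. We show that $D$ is a solution.

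\emph{Step 1: $D$ is an I-map of $Q$.}
The mechanisms outside $K$ do not involve $I$. Integrating out $V\setminus C$ therefore gives
\[
q=g\cdot\prod_{v\in K}p(v\mid\pa_{\G}(v)),
\]
where $g$ depends only on $\partial$. Compare this with the chain rule for $q$ in the fixed order. For $v\in K$, the factor in the chain rule is $p(v\mid\pa_{\G}(v))$. So the factors for $j\in J$ have product $g$. By Lemma~\ref{lem:peel}, none of them depends on $I$, and they equal $q(j\mid S_j)$. This proves the claim.

\emph{Step 2: substitution.}
Let $H$ be an obeying I-map of $Q$ with $|H|\le|D|$. Both DAGs have the factors $q(j\mid S_j)$, so
\[
\prod_{v\in K}q(v\mid\pa_H(v))=\prod_{v\in K}p(v\mid\pa_{\G}(v)).
\]
Let $\G'$ be obtained from $\G$ by giving each $v\in K$ its parents in $H$. All edges of $\G'$ within $C$ are edges of $H$.

The graph $\G'$ is acyclic. A directed cycle cannot lie entirely outside $C$, since it would be a cycle of $\G$. Each of its excursions outside $C$ is a directed path of $\G$ from some $b\in\partial$ to some $j\in J$. Then $b\prec j$, so $b\to j$ is an edge of $H$. Replacing each excursion by that edge would give a directed cycle in $H$.

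Thus $\G'$ is an I-map of $P$, and $|\G'|-|\G|=|H|-|D|\le0$. By SMR, $\G'$ is Markov equivalent to $\G$.

\emph{Step 3: $H$ is Markov equivalent to $D$.}
The DAGs $\G$ and $\G'$ have the same skeleton and the same edges into $V\setminus K$. So their edges into $K$ form the same set of unordered pairs, and $H$ and $D$ have the same skeleton. They also have the same parents, and hence the same v-structures, at each $j\in J$.

A v-structure of $H$ with collider in $K$ is one of $\G'$, because the edges of $\G'$ within $C$ belong to $H$. It is therefore a v-structure of $\G$. Its endpoints are non-adjacent in $D$, so it is one of $D$. The converse is symmetric. Hence $D$ is a solution.

The families containing a variable of $I$ are the same in $D$ and in $\G$, so $x$ has the same pattern in both. If the model is Gaussian and satisfies SSCF and SUCF, then $\Theta_{uw}\ne0$ for all moral neighbors $u,w$ in $\G$. By \eqref{eq:rows}, $D$ is then visible.

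\subsubsection*{If part}

Let $D$ be a solution for $(\prec,J)$, and put $K=C\setminus J$. As $D$ is sparsest, the mechanisms $q(v\mid\pa_D(v))$ for $v\in K$ depend on all their parents. We keep these mechanisms. We add new variables and define new mechanisms for a set $R$ with $R\cap C=J$. Every new variable outside $R$ will be a source that belongs to a group of size $M$, and each group will have a single child, in $R$.

\emph{Step 1: the Gaussian extension.}
For $j\in J$, let $\beta_{bj}$ and $\sigma_j^2$ be the coefficients and the residual variance in the regression of $j$ on $S_j$ under $Q$. Add a variable $m_j$ for each $j\in J$, and one more variable $o$. Let $R$ consist of $J$ and these variables. Give each $v\in R$ a set $W_v$ of $M$ new independent standard normal parents, and write $U_v=M^{-1/2}\sum_{w\in W_v}X_w$. With independent standard normal noises $N_v$, define
\begin{align*}
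X_{m_j}&=\sum_{b\in S_j}\gamma_{bj}X_b+\frac{\sigma_j}{2}\,(U_{m_j}+N_{m_j}),\\
X_j&=\sum_{b\in S_j}(\beta_{bj}-\gamma_{bj})X_b+X_{m_j}+\frac{\sigma_j}{2}\,(U_j+N_j),\\
X_o&=\delta\sum_{b\in\partial}X_b+U_o+N_o.
\end{align*}
Here $\gamma_{bj}\notin\{0,\beta_{bj},\beta_{bj}/2\}$, and $\delta>0$ is chosen in Step 5. Substitution shows that $X_j$ equals $\sum_b\beta_{bj}X_b$ plus an independent noise of variance $\sigma_j^2$. So the marginal on $C$ is $Q$.

Each $W=W_v$ is a group. For $S$ disjoint from $W$, write $X_S=g\sum_{w\in W}X_w+Y$, where $g$ is a vector and $Y$ is independent of $W$. In (G1), the members of $T$ are uncorrelated with $S$ and with each other, and each is correlated with $z$. So each has a nonzero regression coefficient. In (G2), we have $g\ne0$. Let $\Lambda\succ0$ be the covariance matrix of $X_S-g\sum_{u\in T\cup\{w\}}X_u$. Then
\[
\mathbb{E}[X_w\mid X_S,X_T]=h^{\mathsf T}\Big(X_S-g\sum_{u\in T}X_u\Big),\qquad h=\frac{\Lambda^{-1}g}{1+g^{\mathsf T}\Lambda^{-1}g}.
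\]
Since $h^{\mathsf T}g>0$, property (G2) follows.

\emph{Step 2: the discrete extension.}
If $J=\emptyset$, the model $(D,Q)$ is already the required extension. Otherwise let $R=J$. Label the states of $j\in J$ by $0,1,\dots,k_j$. For each $a\ge1$, give $j$ a set $W_{j,a}$ of $M$ new independent parents, uniform on $\{-1,1\}$, with average $f_{j,a}$. Choose an injective function $h_j$ from the configurations $s$ of $S_j$ to $(0,1]$. Put
\[
p(j=a\mid s,w)=q(j=a\mid s)\,\big(1+\varepsilon h_j(s)f_{j,a}\big)\qquad(a\ge1),
\]
and assign the remaining probability to state $0$. For small $\varepsilon>0$ all these probabilities are positive. Averaging over the new parents gives $q(j\mid s)$, so the marginal on $C$ is $Q$. The mechanism determines $h_j(s)$, so it depends on every variable of $S_j$.

Each $W=W_{j,a}$ is a group. It is dependent on $j$ because $h_j>0$. The joint probability is affine in $f_{j,a}$. So for $S$ disjoint from $W$,
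\[
p(w,x_S)=2^{-M}p(x_S)\big(1+\theta_S(x_S)f_{j,a}\big),
\]
where $\theta_S$ has mean zero and vanishes identically exactly when $S$ is independent of $W$. Write $\Sigma_T$ for the sum of the variables in $T$. In (G1), the conditional distribution of $z$ is $p(z\mid x_S)(1+\theta_{S\cup\{z\}}\Sigma_T/M)$, which depends on each member of $T$. In (G2), the conditional probability that $w=1$ is
\[
\frac12+\frac{\theta_S(x_S)}{2\,(M+\theta_S(x_S)\Sigma_T)}.
\]
This depends on each member of $T$. It also depends on $x_S$, because $\theta_S$ takes both signs.

\emph{Step 3: the new mechanisms are forced.}
In either case, call the resulting model $(\G,P)$. Its DAG restricts to $D$ on $C$. The window is sealed, because no family of a variable in $R$ meets $I$. For the same reason, $x$ has the same pattern in $\G$ as in $D$.

If there are $n$ groups, then $|\G|=Mn+c_0$, with $n$ and $c_0$ independent of $M$. Choose $M>c_0+n+1$, and let $H$ be any sparsest I-map of $P$. Let $W$ be a group whose child in $\G$ is $v$. By Lemma~\ref{lem:group}, $W$ consists of sources of $H$ with a single child $z$.

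Since $v$ is dependent on $W$, it is a descendant of $z$ in $H$. Since the conditional distribution of $W$ given all other variables depends on $v$, we also have $v\in\fa_H(z)$. By acyclicity, $z=v$.

We claim that $v$ has the same mechanism in $H$ as in $\G$. In the Gaussian case, let $a_v$ and $c_v$ be its vectors in \eqref{eq:theta} for $\G$ and $H$. For $w\in W$ and $u\ne w$,
\[
c_v(w)c_v(u)=\Theta_{wu}=a_v(w)a_v(u).
\]
By symmetry, both vectors are constant on $W$. Taking $u\in W$ gives $c_v(w)^2=a_v(w)^2\ne0$. Hence $c_v=\pm a_v$, and the sign is positive because both are positive at $v$.

In the discrete case, put $\varphi=p(v\mid\pa_H(v))/p(v\mid\pa_{\G}(v))$. As a function of any one group $W_{v,a}$, both the numerator and the denominator are proportional to the joint probability. So $\varphi$ does not depend on these groups. Fix the other variables and write $\varphi(a)$ for its value at state $a$ of $v$. Then
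\[
\sum_{a}p(v=a\mid s,w)\,\varphi(a)=1\quad\text{for all } w.
\]
The coefficient of $f_{v,a}$ in this identity is $\varepsilon h_v(s)\,q(v=a\mid s)\,(\varphi(a)-\varphi(0))$, and it must vanish. So $\varphi$ is constant in $a$, and hence equals one. This proves the claim.

In a sparsest I-map each mechanism depends on all its parents. Therefore $H$ and $\G$ have the same parents and mechanisms at every variable outside $K$.

\emph{Step 4: SMR holds.}
Cancelling the common factors gives
\[
\prod_{v\in K}p(v\mid\pa_H(v))=\prod_{v\in K}q(v\mid\pa_D(v)).
\]
The right side depends only on $C$. By Lemma~\ref{lem:peel}, $\pa_H(v)\subseteq C$ for all $v\in K$. Let $H_C$ be the restriction of $H$ to $C$. It obeys the boundary condition. Multiplying the last identity by $\prod_{j\in J}q(j\mid S_j)$ shows that it is an I-map of $Q$. Moreover, $|H_C|-|D|=|H|-|\G|\le0$. Since $D$ is a solution, $H_C$ is Markov equivalent to $D$.

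It follows that $H$ and $\G$ have the same skeleton. Their v-structures with collider in $K$ are those of $H_C$ and $D$, which agree. At all other variables they have the same parents. So every sparsest I-map of $P$ is Markov equivalent to $\G$, which is SMR. This proves (a).

\emph{Step 5: SSCF and SUCF.}
Let $Q$ be Gaussian and $D$ visible. We check that $\Theta$ is nonzero at every pair of moral neighbors of $\G$.
\begin{itemize}
\item For pairs that meet $I$, this follows from visibility and \eqref{eq:rows}.
\item A pair that contains $o$ or a member of a group, or that equals $\{m_j,j\}$, lies in exactly one family. Its entry in \eqref{eq:theta} is a product of two nonzero numbers.
\item For $b\in S_j$, we have $\Theta_{b\,m_j}=4(\beta_{bj}-2\gamma_{bj})/\sigma_j^2\ne0$.
\item For distinct $b,b'\in\partial$, the entry $\Theta_{bb'}$ is $\delta^2$ plus a term that does not depend on $\delta$. All these entries are nonzero once $\delta$ is large.
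\end{itemize}
These are all the pairs. So SSCF and SUCF hold, which proves (b). \qed

\subsection{Proof of Corollary~\ref{cor:alg}}

In both parts the windows used are sealed; for (a) this follows from Lemma~\ref{lem:sscf}. By Theorem~\ref{thm:main}, the true pattern occurs among the kept solutions in every round, so any returned pattern is correct. For large $r$, both $I$ and $C$ equal the component of $x$ in the super-structure. The boundary is then empty, so there is only one boundary condition, and the algorithm stops.

Suppose that Algorithm~\ref{alg} has not stopped by radius $r$. Then some visible solution has a false pattern at $x$. Theorem~\ref{thm:main}(b) gives a Gaussian model that satisfies SMR, SSCF and SUCF and has this pattern. It has the same marginal on $B_r(x)$, and the window is sealed in it. By \eqref{eq:rows}, the variables of $B_{r-1}(x)$ have the same super-structure neighbors in both models. So the balls of radius at most $r$, and their marginals, coincide. A ball method that stops by radius $r$ is wrong in one of the two models. \qed

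\subsection{Proof of Theorem~\ref{thm:radius} and Corollary~\ref{cor:er}}

\paragraph{Part (a).}
Let $U\subseteq I$ be closed under taking descendants in $\G$. Let $D$ be a solution for $(\prec,J)$, with topological order $\sigma$. Obtain $\tau$ from $\sigma$ by moving $U$ to the end, in a topological order of $\G$. In $D_\tau$, each variable of $U$ has its true parents.

Every adjacency of $D_\tau$ is one of $D_\sigma$. For edges into $U$, this follows from faithfulness on $C$. Consider an edge between $u,v\notin U$, and let $S$ be the set of the other $\sigma$-predecessors of the later one. Then $u$ and $v$ are d-connected given $S\setminus U$. An active path consists of ancestors of $\{u,v\}\cup(S\setminus U)$, so it avoids $U$. It therefore remains active given $S$, and faithfulness on $C$ gives the adjacency in $D_\sigma$.

For $j\in J$, the predecessors of $j$ in $\tau$ contain $S_j$ and are among its predecessors in $\sigma$. So the parents of $j$ in $D_\tau$ lie in $S_j$. Enlarging them to $S_j$ gives an obeying I-map $D'$ whose skeleton is contained in that of $D$. As $D$ is a solution, $D'$ is Markov equivalent to it.

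Now let $U$ be the set of descendants of $x$. The children of $x$ in $D'$ lie in $U$. Hence the families that contain $x$ are the same in $D'$ as in $\G$, and $x$ has its true pattern.

\paragraph{Part (b), if part.}
Apply the same construction with $U$ the set of descendants of $c$. In $D'$, both $x$ and $y$ are parents of $c$. The only path between them in $\G$ is $x\to c\leftarrow y$, so they are independent given any set that avoids $U$. They are thus non-adjacent in $D_\tau$, and also in $D'$, since $x\in I$. So the v-structure occurs in $D'$, and therefore in $D$.

\paragraph{Part (b), only if part.}
Suppose that $c$ has a descendant outside $I$. Since $c\in C$ and the window is sealed, $c$ has a descendant $j\in\partial$. The ball $C$ is a connected union of families, so it induces a subtree $\G_C$ of $\G$. Each component of $\G$ outside $C$ is attached to $C$ by at most one edge. Hence $Q$ is Markov with respect to $\G_C$, with the same edge weights.

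Let $A$ be the set of ancestors of $j$ in $\G_C$. It contains $c$, $x$ and $y$. Each variable of $A\setminus\{j\}$ has exactly one child in $A$. Order $A$ by nondecreasing distance from $j$, and orient the moral graph of $A$ along this order. The earlier neighbors of a variable are its child in $A$ and some other parents of that child, so they form a clique. This orientation has no v-structures, and it is therefore an I-map of the marginal on $A$. Give the variables of $C\setminus A$ their parents in $\G_C$. The result is an I-map $D$ of $Q$ in which $j$ is a source and $x,y$ are adjacent.

Take the boundary condition with $J=\{j\}$ and $j$ first in $\prec$. Every obeying I-map has a topological order that starts with $j$. By faithfulness, it contains the skeleton of $\G_C$. It also joins any two parents of a variable in $A$, because they are dependent given every set that contains their common child's descendant $j$. So it contains the skeleton of $D$.

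That skeleton consists of cliques glued at single vertices in a tree-like way, so non-adjacent variables have at most one common neighbor. By Lemma~\ref{lem:orient}, $D$ is a solution. Its moral graph is that of $\G_C$, so it is visible by faithfulness and \eqref{eq:rows}. It does not contain the v-structure $x\to c\leftarrow y$. \qed

\paragraph{Corollary~\ref{cor:er}.}
In the random DAG, each pair of variables is joined with probability $k/(d-1)$, independently, and the edges are oriented along a fixed order. The model is faithful with probability one \cite{sgs}. If no directed path with $r$ edges starts at $x$, then all descendants of $x$ lie in $B_{r-1}(x)$. By Theorem~\ref{thm:radius}(a), Algorithm~\ref{alg} has then stopped by radius $r$. The expected number of directed paths with $r$ edges is
\[
\binom{d}{r+1}\Big(\frac{k}{d-1}\Big)^{r}\le\frac{d\,k^r}{(r+1)!}.
\]
Dividing by $d$ gives the bound. \qed

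\end{document}
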